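# A nonmonotone SQP method with revocable steps: stationarity of all cluster points without a global constraint qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

Every cluster point of steepest descent with an Armijo search is stationary. We prove a counterpart for nonlinear equality and inequality constraints, assuming of the problem only that its gradients are locally Lipschitz. We construct a nonmonotone trust region SQP method for which every cluster point of the sequence of all evaluated points is an infeasible stationary point of the constraint violation, a feasible point where the local error bound fails, or a KKT point. The iterates need not be bounded, and no constraint qualification is needed at other points. The new device is a stack of earlier iterates, through which accepted steps can be revoked. Under uniform bounds along the run, the stack may grow arbitrarily slowly, and the method satisfies dimension-free complexity estimates. A smooth example shows that the method fails if the spacing between stored points is not driven to zero.

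**MSC:** Primary 90C30; secondary 65K05

**Keywords:** nonmonotone; SQP; cluster point; error bound; global convergence

## 1 Introduction

This paper concerns the nonlinear program

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i\in I=\{1,\dots,m\},
$$

where $f$ and the $c_i$ have locally Lipschitz gradients on $\mathbb R^n$. An equality constraint is written as two inequalities. We put $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$ and $h=\max\{0,c_1,\dots,c_m\}$. The feasible set is $X$, unmarked norms are Euclidean, and $B(x,r)$ is a closed ball.

Building on the filter of Fletcher and Leyffer [1], Su, Li and Hou [2] combined an always feasible subproblem [3, 4], a flexible measure $f+\delta_kh$ and a nonmonotone memory of length $M$. Their main theorem asserts that every cluster point is a KKT point. It is stated without proof, under smoothness and boundedness assumptions alone. Some exceptions must be allowed, since (P) may be infeasible and $\min\{x:x^2\le0\}$ has no KKT point. The underlying question remains: can a method guarantee that each cluster point is a KKT point unless the constraints are at fault *at that point*?

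The known answers are partial. Without a constraint qualification, the general theorems for filter and penalty SQP methods describe one cluster point or a selected subsequence [5–7]. All cluster points are covered when regularity is assumed at all of them [7, 8]. Augmented Lagrangian methods need only a weak qualification at the point in question [9, 10], but those results concern the outer iterates, each of which is the output of a whole minimization. For inequalities, phase I–phase II methods give Fritz John conditions at every cluster point [11]. These conditions are vacuous at feasible points once an equality is split in two. Complexity bounds such as [12, 13] concern the best iterate.

The obstacle is that, where the constraints degenerate, an arbitrarily small reduction of $h$ can cost a fixed increase of $f$. The iterates can then descend the same regular slope infinitely often. We remove this obstacle by making acceptance revocable. Our results are as follows.

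- Every cluster point is an infeasible stationary point of $h$, a feasible point where the local error bound fails, or a KKT point (Theorem 1). Rejected trial points are included, so the result does not depend on which points are called iterates. To our knowledge, no earlier method has been shown to have this property.
- Under uniform bounds along the run, the memory can grow as slowly as desired. There are also dimension-free bounds on the cost of reaching approximate stationarity and on the number of stages that ever stray from it (Theorem 2).
- A standard local phase gives quadratic convergence under the classical second order assumptions (Theorem 3).
- For our method, the condition that makes the memory grow cannot be dropped (Theorem 4).

Several ingredients are known. Shrinking tolerances on $h$ appear in [14, 15], the step that reduces $h$ is a variant of Pshenichnyj's [16], and fractional powers of $h$ are established exact penalties [17]. The watchdog technique [18] returns to one stored point. What is new is the stack and the proof that progress made near a regular point is never lost. That proof resembles a finite injury argument [19].

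Section 2 describes the subproblems and the acceptance rule, and Section 3 states the algorithm. Convergence is analysed in Section 4. Section 5 contains the example, and Section 6 concludes.

## 2 The subproblems and the flexible acceptance rule

### 2.1 Stationarity and regularity

**Definition 1** A point $\bar x$ is *infeasible stationary* if $h(\bar x)>0$ and $0\in\operatorname{conv}\{\nabla c_i(\bar x):c_i(\bar x)=h(\bar x)\}$. The *error bound* holds at $\bar x\in X$ if, for some $\kappa\ge1$, we have $\operatorname{dist}(x,X)\le\kappa h(x)$ for all $x$ near $\bar x$.

The error bound holds for affine constraints [20], under the Mangasarian–Fromovitz qualification (MFCQ) with equalities treated as equalities [21], and under constant rank conditions for $C^2$ constraints [22]. Splitting or repeating constraints does not affect it.

As in [2, 4], let

$$
\Psi^+(x,\rho)=\min_{\|d\|\le\rho}\ \max\Big\{0,\ \max_{i\in I}\big(c_i(x)+\nabla c_i(x)^Td\big)\Big\}.
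$$

**Definition 2** For $\kappa\ge1$, a point $x$ is *$\kappa$-regular* if there is a vector $w$ with

$$
\|w\|\le\kappa h(x),\qquad c_i(x)+\nabla c_i(x)^Tw\le h(x)/4,\quad i\in I. \tag{1}
$$

Every feasible point is $\kappa$-regular, with $w=0$.

**Lemma 1** *If the error bound holds at $\bar x$ with constant $\kappa$, then all points near $\bar x$ are $\kappa$-regular.*

*Proof* Let $x+w$ be a feasible point nearest to $x$. Then $\|w\|\le\kappa h(x)$ and $c_i(x)+\nabla c_i(x)^Tw\le O(\|w\|^2)$. The last quantity is at most $h(x)/4$ near $\bar x$. □

All model matrices $H$ below are symmetric positive semidefinite with $\|H\|\le\beta$, and $H=0$ is allowed. We call a number $L\ge\max\{1,\beta\}$ *valid* on a ball if, on that ball, $\|g\|\le L$ and all the gradients $g,\nabla c_i$ are $L$-Lipschitz.

### 2.2 Two always feasible subproblems

At a point with $h=h(x)>0$, let $(v,t)$ solve

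$$
\min\ t+\tfrac12\|v\|^2\quad\text{s.t.}\quad c_i(x)+\nabla c_i(x)^Tv\le t\ \ (i\in I),\qquad t\ge h/2, \tag{2}
$$

and put $p(x)=h-t$. The *$h$-step* leads to $x^+=x+\alpha v$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ with $h(x+\alpha v)\le h-\alpha p(x)/2$.

**Lemma 2** *The function $p$ is continuous on $\{h>0\}$ and vanishes there exactly at the infeasible stationary points. Moreover $\|v\|^2\le p(x)\le h/2$. Let $L$ be valid on $B(x,\sqrt h)$. Then $\alpha\ge1/(2L)$. If $x$ is also $\kappa$-regular, then*

$$
\|x^+-x\|\le4\kappa\big(h-h(x^+)\big),\qquad h-h(x^+)\ge\frac{\min\{h,\kappa^{-2}\}}{32L}. \tag{3}
$$

*Proof* Eliminating $t$ leaves a strongly convex problem that depends continuously on $x$, so $p$ is continuous. The multipliers $\nu_i$ $(i\in I)$ and $\nu_0$ of (2) sum to one, and $v=-\sum_{i\in I}\nu_i\nabla c_i(x)$. Complementarity gives

$$
p=\|v\|^2+\sum_{i\in I}\nu_i\big(h-c_i(x)\big)+\nu_0h/2 .
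$$

Thus $\|v\|^2\le p$, and $p=0$ implies infeasible stationarity. Conversely, at an infeasible stationary point the constraints of (2) force $t\ge h$, so $p=0$.

Since $h(x+\alpha v)\le h-\alpha p+L\alpha^2p/2$, every $\alpha\le1/L$ passes the test.

Now let $w$ satisfy (1). For $s\in[0,1]$ the pair $(sw,\,h-sh/2)$ is feasible in (2). Taking $s=2p/h$ gives $\|v\|\le2\kappa p$, which proves the first part of (3). Taking $s=\min\{1,1/(2\kappa^2h)\}$ gives

$$
p\ge sh/2-s^2\kappa^2h^2/2\ge\min\{h/4,\ 1/(8\kappa^2)\},
$$

which proves the second. □

Next suppose that $h(x)\le\tau\le1$. The second subproblem is

$$
\begin{aligned}
\min\ \ & g(x)^Td+\tfrac12d^THd\\
\text{s.t.}\ \ & c_i(x)+\nabla c_i(x)^Td\le\max\{\tau/2,\ \Psi^+(x,\rho/2)\}\ \ (i\in I),\qquad \|d\|\le\rho .
\end{aligned} \tag{4}
$$

Write $d$ for a solution and $-\mathrm{pred}$ for the optimal value. The *$f$-search* starts with $\rho=\sqrt\tau$ and proceeds as follows.

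1. Solve (4). If $\mathrm{pred}<\tau$, the search fails.
2. If $h(x+d)\le\tau$ and $f(x+d)\le f(x)-\mathrm{pred}/2$, it succeeds with $x^+=x+d$.
3. If $\Psi^+(x,\rho/2)>\tau/2$, it fails. Otherwise halve $\rho$ and return to 1.

**Lemma 3** *Let $h(x)\le\tau\le1$ and let $L$ be valid on $B(x,\sqrt\tau)$.*

*(a) Every radius tried is at least $\rho_\tau=\frac12\sqrt{\tau/L}$.*

*(b) If $x$ is $\kappa$-regular and $4\kappa\sqrt{L\tau}\le1$, the search can fail only because $\mathrm{pred}<\tau$.*

*(c) Suppose that, in case (b), the search fails at radius $\rho$. Then the linear constraints of*

$$
\chi=\max\{-g(x)^Td:\ \|d\|\le\rho,\ \ c_i(x)+\nabla c_i(x)^Td\le\tau/2\ \ (i\in I)\} \tag{5}
$$

*have a multiplier $\lambda\ge0$, and every such multiplier satisfies*

$$
\|\lambda\|_1\le12L\kappa,\qquad \|g(x)+A(x)\lambda\|\le16L^{3/2}\kappa\sqrt\tau,\qquad \sum_i\lambda_i|c_i(x)|\le20L\kappa\tau. \tag{6}
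$$

*Proof* (a) Suppose that $\mathrm{pred}\ge\tau$, $\Psi^+(x,\rho/2)\le\tau/2$ and $L\rho^2\le\tau$. All linearization errors are then at most $\tau/2$, so the search succeeds. Hence $\rho$ is halved only when $\rho>\sqrt{\tau/L}$.

(b) The vector in (1) has $\|w\|\le\kappa\tau\le\rho_\tau/2$. So $\Psi^+(x,\rho/2)\le\tau/4$ for every radius tried.

(c) We have $\chi\le\mathrm{pred}+\beta\rho^2/2\le2L\tau$. Since $w$ is a Slater point of (5), a multiplier exists. Any multiplier satisfies

$$
-g^Td+\sum_i\lambda_i\big(\tau/2-c_i-\nabla c_i^Td\big)\le2L\tau\qquad\text{whenever }\|d\|\le\rho .
$$

Putting $d=w$ gives $\|\lambda\|_1\tau/4\le3L\kappa\tau$. Maximizing over $d$ then gives

$$
\rho\|g+A\lambda\|+\sum_i\lambda_i(\tau-c_i)\le8L\kappa\tau .
$$

Both terms are nonnegative, $\rho\ge\rho_\tau$, and $|c_i|\le(\tau-c_i)+\tau$. This yields (6). □

### 2.3 The flexible rule with revocable steps

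We use the measure $f+\delta h$ of [2] with the self-adaptive weight $\delta=h^{-1/2}$, that is,

$$
l(x)=f(x)+\sqrt{h(x)} .
$$

For an $h$-step, $\sqrt h-\sqrt{h(x^+)}\ge(h-h(x^+))/(2\sqrt h)$. In the setting of (3) it follows that

$$
8\kappa L\sqrt{h(x)}\le1\quad\Longrightarrow\quad l(x^+)\le l(x). \tag{7}
$$

So when $h$ is small, an $h$-step that increases $l$ is evidence of degeneracy. In that event we give up the *current iterate* as well as the trial point, and resume from the most recently stored point. If that point can be brought within the current tolerance, its improved version is stored again.

## 3 A nonmonotone algorithm with revocable steps

The algorithm works in stages with tolerances $\tau_j=4^{-j}$. Stored points form a stack $S$, whose positions are numbered from the bottom.

**Algorithm A**

*Step 0.* Choose $x=x_0$, an integer $j=j_0\ge0$, and a nonincreasing sequence $\omega_j\ge2^{-j}$. Set $S=\emptyset$.

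*Step 1.* Begin stage $j$.

*Step 2.* If $h(x)\le\tau_j/4$, go to Step 4. If $p(x)=0$, stop. Otherwise compute the $h$-step $x^+$.

*Step 3.* If $l(x^+)\le l(x)$ or $S$ is empty, set $x=x^+$. Otherwise remove the top point of $S$ and make it the new $x$. Go to Step 2.

*Step 4.* If a point was removed from $S$ in this stage, put $x$ on top of $S$. In either case set $f_{\rm ref}=f(x)$.

*Step 5.* Choose $H$ and run the $f$-search with $\tau=\tau_j$. If it fails, increase $j$ by one and go to Step 1.

*Step 6.* Set $x=x^+$. If $f(x)\le f_{\rm ref}-\omega_j$, put $x$ on top of $S$ and set $f_{\rm ref}=f(x)$. Go to Step 5.

An iteration is one $h$-step or one $f$-search, and $x_k$ is the value of $x$ after $k$ iterations. The points $x+\alpha v$ and $x+d$ examined along the way are the *trial points*. By Lemmas 2 and 3(a), each iteration is finite.

**Remark 1** During Steps 4–6 of stage $j$ we have $h(x)\le\tau_j$ and $f(x)\le f_{\rm ref}$, and $f$ decreases. Over the whole run, none of $f$, $h$ and $l$ need be monotone.

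## 4 Convergence properties

**Assumptions**

A1. The gradients of $f$ and the $c_i$ are locally Lipschitz.

A2. The parameters are chosen so that $0\preceq H\preceq\beta I_n$ and $\omega_j\to0$.

The following assumption is used only in Theorem 2. It holds whenever the iterates are bounded.

A3. One constant $L$ is valid on all the balls $B(x_k,1+\sqrt{h(x_0)})$, and the values $f(x_k)$ lie in an interval of length $D$.

Given $L$, $0<\varepsilon\le1$ and $1\le\kappa\le1/\varepsilon$, put

$$
\theta=2^{-11}L^{-2}\varepsilon^2 .
$$

**Definition 3** The set $Z(\kappa,\varepsilon)$ consists of the points that are not $\kappa$-regular, together with the points $x$ for which some $\lambda\ge0$ satisfies

$$
h(x)\le\varepsilon^2,\quad \|\lambda\|_1\le12L\kappa,\quad \|g(x)+A(x)\lambda\|\le\varepsilon,\quad \sum_i\lambda_i|c_i(x)|\le\varepsilon^2 . \tag{8}
$$

A point $z$ is *clear* if $L$ is valid on $B(z,\varepsilon)$ and this ball does not meet $Z(\kappa,\varepsilon)$.

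**Lemma 4** *Let $z$ be clear.*

*(a) Let $x\in B(z,3\varepsilon/4)$ and $h(x)\le\theta$. Then repeated $h$-steps from $x$ never increase $l$, have total length at most $4\kappa h(x)$, and drive $h$ to zero. In particular, $\operatorname{dist}(x,X)\le4\kappa h(x)$.*

*(b) Let $x\in B(z,\varepsilon/2)$ and $h(x)\le\tau\le\theta^2$. Then the $f$-search succeeds, and $f(x)-f(x^+)\ge\varepsilon\sqrt\tau/(64\sqrt L)$.*

*Proof* (a) We have $\sqrt\theta\le\varepsilon/8$, $4\kappa\theta\le\varepsilon/8$ and $8\kappa L\sqrt\theta\le1$. By induction and (3), all the balls required by Lemma 2 lie in $B(z,\varepsilon)$. The claims follow from (3) and (7).

(b) Put $s=\rho_\tau/4=\frac18\sqrt{\tau/L}$ and $\Lambda=12L\kappa$. From $\kappa\sqrt\tau\le\theta/\varepsilon$ we obtain

$$
4\kappa\tau\le s\le\theta,\qquad \Lambda Ls\le\varepsilon/2,\qquad 5L\kappa\tau\le\varepsilon s/4. \tag{9}
$$

By (a) there is $y\in X$ with $\|y-x\|\le4\kappa\tau$. Since $y$ does not satisfy (8),

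$$
\lambda^Tc(y)-\varepsilon\|g(y)+A(y)\lambda\|<-\varepsilon^2\qquad\text{for all }\lambda\ge0\text{ with }\|\lambda\|_1\le\Lambda .
$$

The minimax theorem provides $u$ with $\|u\|\le\varepsilon$ and

$$
g(y)^Tu+\Lambda\max\Big\{0,\ \max_i\big(c_i(y)+\nabla c_i(y)^Tu\big)\Big\}\le-\varepsilon^2 .
$$

Let $y'=y+(s/\varepsilon)u$. Convexity of the left side in $u$, Taylor's estimate and (9) give

$$
f(y')+\Lambda h(y')\le f(y)-\varepsilon s+\Lambda Ls^2\le f(y)-\varepsilon s/2 .
$$

In particular $\Lambda h(y')\le Ls$, so $4\kappa h(y')\le s$. By (a) there is $\hat y\in X$ with $\|\hat y-y'\|\le4\kappa h(y')$. Since $4\kappa L\le\Lambda$, we get $f(\hat y)\le f(y)-\varepsilon s/2$.

The vector $\hat d=\hat y-x$ has $\|\hat d\|\le3s\le\rho_\tau$ and $c_i(x)+\nabla c_i(x)^T\hat d\le L\rho_\tau^2/2=\tau/8$. It is therefore feasible in (4) for every radius tried. Hence

$$
\mathrm{pred}\ge f(x)-f(\hat y)-L\rho_\tau^2\ge\varepsilon s/2-5L\kappa\tau\ge\varepsilon s/4\ge\tau .
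$$

By Lemma 3(b) the search succeeds, and it lowers $f$ by at least $\varepsilon s/8$. □

The next lemma is the key step. It assumes nothing about the constraints outside one ball.

**Lemma 5** *Let $z$ be a clear iterate of stage $j$, with $h(z)\le\theta^2$ and $\omega_j\le\theta$. Then every iterate $x$ of every later stage satisfies $f(x)\le f(z)-\theta$.*

*Proof* Note that $2^{-j}\le\theta$.

*A point below $z$ is stored.* If Step 5 is about to be executed at $z$, let $z'=z$. Otherwise Lemma 4(a) shows that the $h$-steps from $z$ are all accepted and lead to Step 5, at a point that we call $z'$. In both cases

$$
\|z'-z\|\le\varepsilon/8,\qquad f(z')\le l(z)\le f(z)+\theta .
$$

Let $N=\lceil2^j\varepsilon/8\rceil$. Successful $f$-searches move by at most $2^{-j}$, and $2N2^{-j}\le3\varepsilon/8$. By Lemma 4(b), the next $2N$ searches succeed and stay in $B(z,\varepsilon/2)$. Each block of $N$ searches lowers $f$ by at least $\varepsilon^2/(512\sqrt L)\ge4\theta$.

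As $\omega_j\le\theta$, Step 6 stores a point $y$ during the second block. Let $q$ be its position in $S$. Then

$$
y\in B(z,\varepsilon/2),\qquad h(y)\le\theta^2,\qquad f(y)\le f(z)-3\theta .
$$

*Position $q$ is always refilled.* Suppose that $y$ is later removed. By Lemma 4(a), all $h$-steps from it pass the test $l(x^+)\le l(x)$ and bring $h$ below the current threshold. No further point is removed in that stage, and Step 4 puts the result back in position $q$. At the next removal from position $q$, the same sequence of $h$-steps is continued. So the argument repeats indefinitely, and positions below $q$ are never touched.

*The later increase of $f$ is small.* Let $V$ be the largest value of $l$ over $x$ and the stored points in positions $q$ and higher. At the end of stage $j$ we have $V\le f(y)+2^{-j}$.

Consider a stage $i>j$. Steps 2–4 do not increase $V$. Indeed, $S$ can be empty only while the point from position $q$ is being improved, and its steps pass the test anyway. Steps 5–6 produce points with $h\le\tau_i$ and with $f$ at most its value at Step 4. Together they increase $V$ by at most $2^{-i}$. Therefore every later iterate satisfies

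$$
f(x)\le V\le f(y)+\sum_{i\ge j}2^{-i}\le f(z)-3\theta+2\theta .\qquad\square
$$

**Theorem 1** *Let A1 and A2 hold. Either Algorithm A stops at an infeasible stationary point, or it runs forever and every cluster point $\bar x$ of the sequence of all iterates and trial points satisfies one of the following:*

*(i) $\bar x$ is infeasible stationary;*

*(ii) $\bar x$ is feasible and the error bound fails at $\bar x$;*

*(iii) $\bar x$ is a KKT point of (P).*

*Proof* The finite case follows from Lemma 2.

*Case 1. Some stage $j$ never ends.* If it contains infinitely many $f$-searches, each lowers $f$ by at least $\tau_j/2$. Then $\|x_k\|\to\infty$. Trial points lie within distance one of the iterates, so there is no cluster point.

Otherwise, after finitely many removals, every iteration is an accepted $h$-step. Then $h(x_k)>\tau_j/4$ and $\sum_k\alpha_kp(x_k)<\infty$. Along a bounded subsequence, $\alpha_k$ is bounded away from zero, so $p(x_k)\to0$. Thus every cluster point of the iterates satisfies (i).

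Trial points lie within $\sqrt{p(x_k)}$ of $x_k$, and this distance is bounded. A convergent sequence of trial points therefore comes from a bounded sequence of iterates, along which the distance tends to zero. Its limit also satisfies (i).

*Case 2. There are infinitely many stages.* We first show that $h(x_k)\to0$. Fix $J$. Only finitely many points are stored before stage $J$, and each of these entries is removed at most once. Every point stored afterwards has $h\le\tau_J$. So each sufficiently late stage starts with $h\le\tau_J$ and removes only points with $h\le\tau_J$. All its iterates then satisfy this bound.

It follows that the trial steps tend to zero. Hence $\bar x$ is feasible and is a cluster point of the iterates.

Suppose that the error bound holds at $\bar x$ with constant $\kappa$, and that $\bar x$ is not a KKT point. Take $L$ valid on $B(\bar x,2)$. By Lemma 1, all points near $\bar x$ are $\kappa$-regular. If $B(\bar x,2\varepsilon)$ contained a point satisfying (8) for arbitrarily small $\varepsilon$, the bounded multipliers would accumulate at a KKT multiplier for $\bar x$. So we may fix $\varepsilon\le1/\kappa$ such that every point of $B(\bar x,\varepsilon)$ is clear.

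Choose an iterate $z$ in this ball, in a stage with $\omega_j\le\theta$, such that $h(z)\le\theta^2$ and $f(z)\le f(\bar x)+\theta/2$. By Lemma 5, all iterates of later stages satisfy $f(x_k)\le f(\bar x)-\theta/2$. This is impossible, since $\bar x$ is a cluster point. □

In case (ii), MFCQ fails. So every feasible cluster point is a Fritz John point of the original problem, with its equalities treated as equalities.

**Theorem 2** *Let A1–A3 hold, with $j_0=0$, $0<\varepsilon\le1$ and $1\le\kappa\le1/\varepsilon$.*

*(a) During stage $j$, the stack holds at most $1+(D+2)/\omega_j$ points.*

*(b) An iterate in $Z(\kappa,\varepsilon)$ is reached within $C\kappa^2\varepsilon^{-2}$ evaluations of the functions and their gradients, where $C$ depends only on $L$, $D$ and $h(x_0)$.*

*(c) Let $J$ be the first index with $\omega_J\le\theta$. Over the entire run, at most $J+3+(2D+2)/\theta$ stages contain an iterate at distance greater than $\varepsilon$ from $Z(\kappa,\varepsilon)$. For $\omega_j=2^{-j}$, this number is $O(\varepsilon^{-2})$.*

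*Proof* (a) Give a point $y$ stored in stage $i$ the value $\Phi(y)=f(y)+2^{1-i}$. Starting from $h\le\tau_i$, a sequence of $h$-steps that do not increase $l$ raises $f$ by at most $2^{-i}$. Moving to a later stage lowers the second term of $\Phi$ by at least $2^{-i}$.

This has two consequences. First, a point removed from a position $q\ge2$ and returned in Step 4 does not increase its value of $\Phi$. Second, by induction, whenever $S$ is nonempty in Step 5 of stage $j$,

$$
f_{\rm ref}+2^{1-j}\le\Phi(\text{top of }S).
$$

Indeed, equality holds after a point is stored, and the inequality survives the passage to a new stage without removals.

A point stored in Step 6 thus has $\Phi$ at least $\omega_j$ below that of the previous top. As $\omega_j$ is nonincreasing, $\Phi$ drops by at least $\omega_j$ from each position to the next. All values of $\Phi$ lie in an interval of length $D+2$, which proves (a).

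(b) Let $K$ be the first index with $16L^{3/2}\kappa2^{-K}\le\varepsilon$, so that $4^K=O(\kappa^2\varepsilon^{-2})$. By Lemma 3(c), the last iterate of stage $K$ lies in $Z(\kappa,\varepsilon)$. We count iterations up to that point, or up to the first iterate that is not $\kappa$-regular. A point at which the algorithm stops is of the latter kind. Each iteration uses $O(1+\log L)$ evaluations.

Stage $j$ has at most $2D4^j+1$ $f$-searches, which gives $O(4^K)$ in total.

Group the $h$-steps into chains. A chain starts at $x_0$, at a point stored in Step 6, or at the last point of a stage. It follows that point through $h$-steps and storage, and contains at most one rejected step. By (3), a chain starting with violation $\eta$ has $O(\kappa^2\eta+K+1)$ steps.

Since $\omega_j\ge2^{-j}$, stage $j$ starts at most $D2^j+1$ chains, each with $\eta\le4^{-j}$. Including the chain from $x_0$, the number of $h$-steps is $O(\kappa^2+(K+1)2^K)$. This proves (b).

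(c) There are at most $J+1$ stages with index at most $J$. By (a), at most $1+(D+2)/\theta$ points are on the stack when stage $J$ begins. A later stage that removes none of these entries has $h\le\tau_J\le\theta^2$ at all its iterates.

From each such stage that contains an iterate farther than $\varepsilon$ from $Z(\kappa,\varepsilon)$, select one. The selected iterates are clear. By Lemma 5, their objective values fall by at least $\theta$ each time, so there are at most $1+D/\theta$ of them. Adding the three counts proves (c). □

**Remark 2** The algorithm does not use $\kappa$, $\varepsilon$ or $L$. If all iterates are $\kappa$-regular for a fixed $\kappa$, part (b) gives an approximate KKT point in $O(\varepsilon^{-2})$ evaluations. This is the optimal order for first order methods in the unconstrained case [23]. Part (a) shows that any prescribed memory length tending to infinity is eventually respected if $\omega_j$ decreases slowly enough.

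Fast local convergence can be added by a standard hybrid device. Suppose that the Hessians exist and are locally Lipschitz. When stage $j$ ends and (5) has a multiplier $\lambda$, start the classical SQP iteration from $(x,\lambda)$. Use the exact Lagrangian Hessian, unit steps, and the KKT pair of the quadratic program nearest to the current pair. If the $i$th primal–dual step $(i=0,1,\dots)$ is undefined or longer than $2^{-i-j/2}$, abandon this local run without taking that step and resume Algorithm A at $x$.

We use the following known fact [24, Chapter 4]. Near a KKT pair satisfying linear independence of the active gradients, strict complementarity and second order sufficiency, this iteration is well defined and converges Q-quadratically.

**Theorem 3** *Let A2 hold and let the Hessians be locally Lipschitz. Theorem 1 remains true for the hybrid method. If some cluster point $x^*$ is a KKT point satisfying the three conditions just listed, then one local run is never abandoned, and it converges Q-quadratically to the KKT pair $(x^*,\lambda^*)$.*

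*Proof* An abandoned run is finite and stays within $2^{1-j/2}$ of an iterate, so such runs add no cluster points. A run that is never abandoned converges, and passing to the limit in its subproblems gives a KKT pair. This proves the first claim.

Suppose that $x^*$ is as stated and every run is abandoned. Since $x^*$ is feasible, there are infinitely many stages. The error bound holds at $x^*$. By Lemma 1, (3) and (7), Step 5 is therefore executed at points tending to $x^*$.

Since $x^*$ is a strict local minimizer, for each small $r>0$ there is $\eta>0$ such that $f(x)\ge f(x^*)+\eta$ whenever $r\le\|x-x^*\|\le2r$ and $h(x)\le\eta$. Late $f$-searches starting near $x^*$ cannot cross this shell. Hence the last points of infinitely many stages tend to $x^*$.

By (6), their multipliers tend to $\lambda^*$, and the equations $g+A\lambda=0$, $\lambda_ic_i=0$ hold up to $O(2^{-j})$. These equations have a nonsingular Jacobian at $(x^*,\lambda^*)$, so the local runs start within $O(2^{-j})$ of that pair. For large $j$ their steps are $O(2^{-i-j})$, and they are not abandoned. This is a contradiction.

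Thus some run continues forever. Its limit must be $(x^*,\lambda^*)$, and the rate follows from the cited fact. □

## 5 An example

With a fixed spacing $\omega_j=\omega$, the bound in Theorem 2(a) would give a fixed memory length. We show that Theorem 1 then fails. The stack stays empty in the example, so it also applies to the method with no stack at all.

**Theorem 4** *Suppose that $\omega_j\ge\omega>0$ for all $j$. There are a $C^\infty$ problem with $n=3$ and $m=1$, a point $x_0$ and an index $j_0$ with the following property. With $H=0$, Algorithm A generates bounded iterates that cluster at an interior point of $X$ which is not a KKT point.*

*Proof* Write $x=(\xi_1,\xi_2,\xi_3)$, and let $f(x)=\xi_1^2/2$ and $s=\min\{1,\sqrt\omega\}$. Throughout, $j\ge j_0$ and $j_0$ is large. Let $\Gamma_j$ be the segment from

$$
\bar a_j=\big(0,\ (-1)^{j-1},\ 1/(j-1)\big)\quad\text{to}\quad b_j=\big(s,\ (-1)^j,\ 1/j\big).
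$$

At equal values of $\xi_1$, the segment $\Gamma_j$ lies at least $1/(j(j+1))$ above every later one, and their heights vary with $\xi_1$ at rate $O(j^{-2})$. So the $2j^{-3}$-neighbourhoods of the $\Gamma_j$ are disjoint. Choose smooth functions $0\le\psi_j\le1$ supported in these neighbourhoods, equal to one within $j^{-3}$ of $\Gamma_j$, and with $r$th derivatives of size $O(j^{3r})$.

Set $x_0=a_{j_0}=\bar a_{j_0}$. Given $a_j$, define

$$
\varphi_j(x)=\tau_j\left(1-\frac34\,\frac{(x-a_j)^T(b_j-a_j)}{\|b_j-a_j\|^2}\right).
$$

Let $b_j'$ be the first of the points $a_j-i\nabla\varphi_j$, $i=1,2,\dots$, at which $\varphi_j\le\tau_j/4$. Obtain $a_{j+1}$ from $b_j'$ by subtracting $2^{-j}$ from the first coordinate until it lies in $[0,2^{-j})$. By induction,

$$
\|\nabla\varphi_j\|\le\tau_j,\qquad \|b_j'-b_j\|\le\tau_j,\qquad \|a_{j+1}-\bar a_{j+1}\|\le2^{1-j}.
$$

Put $c=\sum_j\psi_j\varphi_j$. This function is $C^\infty$, because $\sum_j\tau_jj^{3r}<\infty$ for every $r$.

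Suppose that stage $j$ begins at $a_j$ with $S$ empty. Near $[a_j,b_j']$ we have $c=\varphi_j$. The solution of (2) is $v=-\nabla\varphi_j$, and $\alpha=1$ is accepted. So Step 4 is reached at $b_j'$.

The segment $[b_j',a_{j+1}]$ misses the supports of $\psi_i$ for $i<j$, as their third coordinates show. It meets the support of $\psi_j$ only within $O(j^{-3})$ of $b_j$, where $\varphi_j\le(\frac14+o(1))\tau_j$. For $i>j$, the same bound holds for $\varphi_i$ on the whole support of $\psi_i$. Hence $c\le\tau_j/3$ and $\|\nabla c\|=O(j^3\tau_j)$ on this segment, and the linearized constraint in (4) is inactive there.

Consequently $\mathrm{pred}=2^{-j}\xi_1$. The search succeeds with $d=(-2^{-j},0,0)$ while $\xi_1\ge2^{-j}$, and it fails at $a_{j+1}$. The total decrease of $f$ is at most $(s+\tau_j)^2/2<\omega$, so nothing is stored. Stage $j+1$ therefore begins at $a_{j+1}$ with $S$ empty.

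The even stages make $\bar x=(s/2,1,0)$ a cluster point. The segments $\Gamma_j$ project onto the diagonals of $[0,s]\times[-1,1]$, so $c$ vanishes near $\bar x$. Finally, $g(\bar x)\ne0$. □

## 6 Conclusions

The conclusion sought in [2] can be achieved, by a different algorithm, in the following form. With locally Lipschitz gradients, every infeasible cluster point is stationary for the violation, and every feasible cluster point at which the error bound holds is a KKT point. Degeneracy elsewhere does no harm, because progress made near a regular point is stored and is never revoked. Under uniform bounds, an arbitrarily slowly growing memory suffices.

At feasible points where the error bound fails, we claim only the Fritz John conditions. Theorem 2(c) counts stages, not iterations. Theorem 4 concerns Algorithm A and does not exclude a different method with bounded storage. We have not tested the method numerically.
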